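\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
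\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Neural Networks Found Without Brute Force\\ Memorize Low Complexity Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Sudijono proved that the minimum description length (MDL) ReLU network generalizes on data labeled by a short program. Their theorem offers no way to find this network other than brute-force search. We determine how short a network can be when such a search is ruled out. Consider programs on $\{1,\dots,N\}$ with $L$ lines and values at most $B$, and put $s=L\log B$. A search taking time $2^{O(s)}$ reaches test error $\e$ with description length $O(s)$. Under a hardness assumption of the kind used in derandomization, we prove that the optimal description length for learners with $n$ random examples and time $2^{cs}$ is
\[
\Theta\Big(\frac{s}{\e}\log\frac Nn\Big).
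\]
The MDL error rate itself can be attained in polynomial time. However, every fast learner that attains it produces, for some program, a network from which a constant fraction of the training inputs can be recovered exactly. Fast interpolation of such data also takes description length $\Theta(n)$, as it does for pure noise. In contrast, a learner that chooses its own inputs reaches error $\e$ with length $O(s)$ in polynomial time.
\end{abstract}

\section{Introduction}

One explanation for the success of neural networks is that the data is simple and training finds a simple network. Chatterjee and Sudijono \cite{CS24} made the statistical half of this explanation precise. They define \emph{simple neural programs} (SNPs), and a description length for ReLU networks in which a repeated block of parameters is written only once. They then prove that the shortest network interpolating examples labeled by an SNP has small test error. They point out that this gives no method for finding the network apart from exhaustive search, although any interpolator of comparable length would do about as well.

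In this paper we ask how much of their result survives without exhaustive search. The error rate survives in full, but the compression is lost. A learner that keeps the error rate must produce a network as long as its training set, up to a constant factor.

\subsection{Main Results}

Let $\cP$ be the class of Boolean functions on $[N]=\{1,\dots,N\}$ computed by SNPs with at most $L$ statements, at most $L$ variables, and values at most $B$. Put $s=L\log B$. Exhaustive search over $\cP$ takes time $2^{O(s)}$ per example. It yields an interpolating network of description length $O(s)$ and test error $O(s/n)$.

A learner only has to print the compressed description of its network, which can be exponentially shorter than the network itself. The usual cryptographic obstacles to learning do not apply in this setting, because the search can be left to the network.

\begin{theorem}[Thm.~\ref{thm:deferred}, simplified]
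There is an algorithm which, given $n$ examples labeled by a member of $\cP$, prints in time $\poly(n,s)$ an interpolating network with test error $O(s/n)$ and description length $O(s+n\log N)$.
\end{theorem}

This network contains the whole training set. Our main result says that nothing substantially better is possible until the running time is exponential in $s$. Call a learner \emph{fast} if it runs in time $2^{cs}$, for a small constant $c>0$. The lower bounds below assume that some problem solvable in linear space needs circuits of exponential size, even with SAT gates (Hypothesis~\ref{hyp:A}). Proving them with no assumption would separate $\mathsf{P}$ from $\mathsf{PSPACE}$.

\begin{theorem}[Thms.~\ref{thm:thinning} and \ref{thm:main}, simplified]
\label{thm:main-simple}
Let $\e\le 1/8$ and $Cs/\e\le n\le N/2$. Among fast learners that use $n$ uniformly random examples and have test error at most $\e$ on every member of $\cP$, the smallest possible worst-case expected description length is
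\[
\Theta\Big(\frac{s}{\e}\log\frac{N}{n}\Big).
\]
\end{theorem}

Thus the optimal length stays at this level for all time budgets from $\poly(N)$ to $2^{cs}$, and falls to $O(s)$ at time $2^{O(s)}$. Extra data gains only a constant factor unless $n=N^{1-o(1)}$. The proof also identifies what the additional symbols contain.

\begin{corollary}[Cor.~\ref{cor:verbatim}, simplified]
Suppose that a fast learner attains the error rate $O(s/n)$ on $\cP$. Then for some $P\in\cP$, an observer who knows $P$ and sees the network can name $n$ points of which, on average, $\Omega(n)$ are exactly equal to training inputs.
\end{corollary}

The obstacle is not that the programs are slow to run. Under a cryptographic assumption (Hypothesis~\ref{hyp:B}), the same lower bounds hold for targets computable in time $\poly(s)$, against learners with time $2^{s^c}$. The table summarizes these results and two others.

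\begin{center}
\begin{tabular}{llll}
\hline
Learner & Task & Description length & Reference\\
\hline
Exhaustive search & error $\e$ and interpolation & $O(s)$ & Thm.~\ref{thm:deferred}\\
Fast & error $\e$, random inputs & $\Theta((s/\e)\log(N/n))$ & Thms.~\ref{thm:thinning}, \ref{thm:main}\\
Fast & error $\e$, chosen inputs & $O(s)$ & Ex.~\ref{ex:chosen}\\
Fast & interpolation & $\Theta(n)$ & Sec.~\ref{sec:interp}\\
\hline
\end{tabular}
\end{center}

To prove the lower bound in Theorem~\ref{thm:main-simple}, we hide $\Theta(s)$ bits in a region of measure $\Theta(\e)$, under a pseudorandom labeling. A fast learner cannot locate the region. To pass those bits on, it must pass on as much about each of the $\Theta(1/\e)$ other regions. A Fourier argument shows that its output can be this sensitive to the labels only by revealing $\Omega(s/\e)$ individual inputs. The network is too large to evaluate, so the reduction works only with entropies of the learner's output.

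\subsection{Related Work}

\paragraph{Description Length of Neural Networks}
Besides \cite{CS24}, the papers \cite{MS23,HHV24} study the generalization of shortest interpolating programs and smallest interpolating networks. The papers \cite{SCET25,Mus26} relate complexity measures for networks to Kolmogorov complexity. These results concern exact or near minimizers, whereas ours concern what a time-bounded learner can produce. Our simulation of machines by networks is classical \cite{Min67,SS92}.

\paragraph{Hardness of Finding Short Hypotheses}
The closest earlier work is that of Garg, Jha, Mahloujifar, Mahmoody and Wang \cite{GJM22}. From one-way functions, they construct tasks on which efficient learners need polynomially more parameters than unbounded learners. Arguments of this kind, like those in \cite{KV94}, test the hypothesis on fresh examples, and so need it to be quick to evaluate. Hirahara \cite{Hir22} proves NP-hardness of approximating the length of the shortest consistent program. Our bounds put no limit on evaluation time, and are tight in $s$, $\e$, $n$ and $N$. The dependence on $\e$ contrasts with a theorem of Schapire \cite{Sch90}: if hypotheses are quick to evaluate, any efficient distribution-free learner can be converted into one whose hypotheses have size polylogarithmic in $1/\e$.

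\paragraph{Memorization}
Brown et al.\ \cite{BBF21} give tasks on which accurate learners must retain a constant fraction of the information in their training data. Feldman, Kornowski and Lyu \cite{FKL25} quantify how such requirements decay as the sample grows. In those works the cause is statistical. Here it is computational, since a slow learner retains only $O(s)$ bits.

\paragraph{Instance Compression}
Efficient encoders with unbounded decoders are studied in \cite{HN10,DI06,FS11}. We borrow two ideas from this literature. Drucker \cite{Dru15} analyzes a compressor through statistical zero-knowledge computations on its output distribution. Applebaum, Artemenko, Shaltiel and Yang \cite{AASY16} derive incompressibility from hardness against nondeterministic circuits. The use of Hellinger distance to bound information follows \cite{BJKS04}. Example~\ref{ex:chosen} adapts compression by fingerprinting \cite{BFL02,BZ23}.

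\section{Defining a Learner}

We write $\log$ for the logarithm to base two. Entropy $H$, mutual information $I$, relative entropy $\KL$ and the binary entropy function $h$ are measured in nats. Implied constants are absolute, or depend only on a fixed Turing machine or on the hypothesis in force. We use without comment that the field with $2^r$ elements can be constructed in time $\poly(r)$ \cite{Sho90}.

\paragraph{Programs}
An SNP \cite[Section 2]{CS24} has nonnegative integer and Boolean variables, initialized to constants. Its statements are assignments, additions, subtractions with nonnegative result, multiplications by constants, comparisons, conditionals \texttt{u = v if b else w}, \texttt{for} loops, and a final \texttt{return}. It is $B$-bounded if its constants and runtime values have magnitude at most $B$.

Let $\cP$ be the set of functions $[N]\to\{0,1\}$ computed by $B$-bounded SNPs with at most $L$ statements and at most $L$ variables. We identify a function with its table in $\{0,1\}^N$. Throughout, $N\ge2$ is a power of two and
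\[
L\ge L_0,\qquad B>\max(N,L),\qquad s=L\log B,
\]
where $L_0$ is a sufficiently large constant. In particular, $s\ge L_0\log N$.

\paragraph{Networks}
As in \cite[Section 4]{CS24}, a network is a feedforward ReLU network with integer parameters, some of whose input coordinates may be fixed integers. Its full encoding lists the input vector, the weights and the biases in binary. A \emph{symbol sequence} is a string over a ten-letter alphabet which may also contain expressions $(u)^{*k}$, with $k$ in binary, standing for $k$ copies of $u$. It describes a network if its \emph{expansion}, obtained by writing out all repetitions, is the full encoding of that network. The description length $\ell(F)$ is the length of the shortest sequence describing $F$.

At most $10^j$ networks have description length $j$, so $\sum_F 20^{-\ell(F)}\le1$. Hence every random network satisfies
\begin{equation}
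\label{eq:kraft}
H(F)\le (\ln 20)\,\E\,\ell(F)\le 3\,\E\,\ell(F).
\end{equation}

\paragraph{Learners}
A \emph{learner} receives $n$ labeled examples and prints a symbol sequence. The sequence must describe a network $F$ whenever the labels come from a member of $\cP$. The learner may be randomized, and may depend on $N,L,B,n,\e$. Unless stated otherwise, the inputs $X=(X_1,\dots,X_n)$ are i.i.d.\ uniform on $[N]$, and $S=\{X_1,\dots,X_n\}$.

The learner \emph{has error $\e$} if $\Prob(F(x)\ne P(x))\le\e$ for every target $P\in\cP$, where $x$ is a fresh uniform point. Its \emph{length} is $\max_{P\in\cP}\E\,\ell(F)$. It \emph{has size $T$} if it is a Boolean circuit with at most $T$ wires, some of whose inputs are random bits. An algorithm running in time $T$ has size $T^{O(1)}$, so our lower bounds on size also apply to time.

\subsection{Hardness assumptions}

\begin{hypothesis}
\label{hyp:A}
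There are $\gamma>0$ and a language decidable in linear space which, for all large $r$, cannot be decided on inputs of length $r$ by circuits of size $2^{\gamma r}$ with SAT gates.
\end{hypothesis}

This is the linear-space form of an assumption used in \cite{KvM02} to derandomize Arthur--Merlin games. We use it through the generator of Impagliazzo and Wigderson \cite{IW97}. Klivans and van Melkebeek showed that its analysis holds relative to any oracle and that it can be computed in logarithmic space; see also \cite[Section 4]{PRZ23}.

\begin{theorem}[\cite{IW97,KvM02}]
\label{thm:prg}
Under Hypothesis~\ref{hyp:A}, for all large $t$ there is a generator with $O(\log t)$ seed bits and $t$ output bits, computable uniformly in space $O(\log t)$, whose output no circuit of size $t$ with SAT gates distinguishes from uniform with advantage more than $1/t$.
\end{theorem}

The second assumption needs a weaker oracle. A \emph{sampler} is a Boolean circuit whose inputs are independent uniform elements of specified sets $[r_1],\dots,[r_q]$, written in binary. An \emph{entropy oracle} is any function assigning to each sampler an integer within $1$ of the entropy of its output.

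\begin{hypothesis}
\label{hyp:B}
There are $\gamma>0$, an entropy oracle, and a polynomial-time function $G:\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$ with the following property. For all large $r$ and a uniform key $\kappa$, no circuit of size $2^{r^\gamma}$ with gates for the oracle distinguishes query access to $G(\kappa,\cdot)$ from query access to a random function with advantage more than $2^{-r^\gamma}$.
\end{hypothesis}

Estimating entropy is a statistical zero-knowledge problem \cite{GV99}, and such an oracle is not known to break general one-way functions; see \cite{BDV17} for a black-box separation. Our upper bounds use neither hypothesis.

\section{Encoding Machines by Networks and Programs}

Fix a deterministic Turing machine $U$. Say that $f:[N]\to\{0,1\}$ has \emph{$U$-space $\sigma$} if there is a bit string $a$, the \emph{advice}, with $|a|+\log N\le\sigma$, such that $U(a,x)$ halts with output $f(x)$ within space $\sigma$ for every $x\in[N]$.

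\begin{proposition}
\label{prop:encode}
There is a constant $C_U$ such that the following hold whenever $f$ has $U$-space $\sigma$.
\begin{enumerate}
\item[(i)] A network computing $f$ is described by a sequence of at most $C_U\sigma$ symbols, which can be printed from $(a,\sigma)$ in time $\poly(\sigma)$.
\item[(ii)] If $s\ge C_U\sigma$ and $L\ge C_U$, then $f\in\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
A counter machine has finitely many nonnegative counters and finitely many instructions $q$. Each instruction is of one of three types:
\begin{itemize}
\item increment a counter and go to $q'$;
\item test a counter, going to $q'$ if it is zero, and otherwise decrementing it and going to $q''$;
\item halt, which we treat as going to $q'=q$.
\end{itemize}
By the standard simulation \cite{Min67,FMR68}, a counter machine depending only on $U$ computes $f(x)$ when started with counters $x$, the binary number $1a$, and zeros. It stores the two halves of each tape as integers, and spends $2^{O(\sigma)}$ steps on each of the $2^{O(\sigma)}$ steps of $U$. So its running time and all its counters are less than $2^w$, for an integer $w=O(\sigma)$.

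(i) Represent a configuration by the counters $c_i$ and the indicators $e_q$ of the current instruction. One ReLU layer copies these values and, for each instruction $q$ testing a counter $c_i$, computes $z_q=\max(e_q-c_i,0)$. Thus $z_q=1$ if $q$ is current and $c_i=0$, and $z_q=0$ otherwise. A second layer computes the next configuration:
\begin{align*}
c_i&\leftarrow c_i+\sum_{q\text{ increments }c_i}e_q-\sum_{q\text{ tests }c_i}(e_q-z_q),\\
e_p&\leftarrow\sum_{q\text{ not a test},\ q'=p}e_q+\sum_{q\text{ a test},\ q'=p}z_q+\sum_{q\text{ a test},\ q''=p}(e_q-z_q).
\end{align*}
These values are nonnegative, so the ReLU leaves them unchanged. Take the initial configuration as the input vector, with $x$ as its only free coordinate. Repeat the two layers $2^w$ times, and read off the output counter. This takes $|a|+w+O(1)$ symbols.

(ii) Store each counter as $K=\lceil 2w/\log B\rceil$ digits in base $B$. The input $x<B$ is a single digit. Keep the current instruction in a variable \texttt{state}. The block of code for an instruction $q$ begins with \texttt{b = (state == q)}. For an increment, set \texttt{u = b} and run the following on each digit \texttt{y}, starting from the lowest:
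\begin{verbatim}
    y = y + u;   u = (y == B);   y = 0 if u else y
\end{verbatim}
For a test, use $O(K)$ statements to compute the indicator \texttt{z} that some digit is positive. Set \texttt{u = z if b else 0}, and run the following on each digit in the same order:
\begin{verbatim}
    v = (y < u);   y = B if v else y;   y = y - u;   u = v
\end{verbatim}
At most two conditionals then update \texttt{state}. The block executes $q$ if $q$ is current, and otherwise leaves the configuration unchanged.

Place all the blocks inside $K$ nested loops of $B-1$ iterations each. Every pass advances the machine by at least one step until it halts, and $(B-1)^K\ge B^{K/2}\ge 2^w$. Finally, return the lowest digit of the output counter. For large $C_U$ the program is $B$-bounded, and the number of its statements and variables is $O(K)=O(1+L\sigma/s)\le L$.
\end{proof}

The text of a program in the definition of $\cP$ takes $O(s)$ bits, and a fixed interpreter runs it in space $O(s)$. For each bit string $p$ of this length, let $f_p(x)$ be the interpreter's output. Set $f_p(x)=0$ if $p$ is malformed, or if the run leaves $[0,B]$ or does not return a bit. Put $\cH=\{f_p\}$. Then $\cP\subseteq\cH$ and $\ln|\cH|=O(s)$.

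By part (i), every member of $\cH$ is computed by a network of description length $O(s)$. For programs with $V\le L$ variables, this improves the bound $O(L^3V^2\log B)$ of \cite{CS24} to $O(L\log B)$.

\section{A Measure of Memorization for Neural Networks}

Fix a learner and a target $P\in\cP$. Let $\pi=\Prob(x\in S)\le n/N$, which is the same for all $x$, and let $\pi_x=\Prob(x\in S\mid F)$.

\begin{definition}
The \emph{memorization} of the learner on $P$ is $\Mem(P)=\sum_{x\in[N]}\Var(\pi_x)$.
\end{definition}

This quantity counts training inputs that can be recovered exactly. Suppose an observer sees $F$ and draws a set $S'$ from the conditional law of $S$ given $F$. Then $|S'|\le n$ and
\begin{equation}
\label{eq:recover}
\E|S\cap S'|=\sum_x\E\,\pi_x^2=N\pi^2+\Mem(P).
\end{equation}
The term $N\pi^2$ is what an independent sample would achieve. Each point recovered beyond that has a cost in description length.

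\begin{proposition}
\label{prop:mem}
For $n\le N$, we have $3\,\E\,\ell(F)\ge I(X;F)\ge\frac14\Mem(P)\ln(N/n)$.
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{eq:kraft}. For the second, fix a value of $F$. Let $\Delta$ be the relative entropy of the conditional law of $X$ with respect to its unconditional law.

The occupancy counts of an i.i.d.\ sample are negatively associated \cite{DR98}. Hence, for real numbers $\lambda_x$ that are all nonnegative or all nonpositive, the unconditional law satisfies
\[
\E\exp\Big(\sum_x\lambda_x\one\{x\in S\}\Big)\le\prod_x(1-\pi+\pi e^{\lambda_x}).
\]
The variational formula for relative entropy gives
\[
\Delta\ge\sum_x\big(\lambda_x\pi_x-\ln(1-\pi+\pi e^{\lambda_x})\big).
\]
Write $\kl$ for the relative entropy of Bernoulli laws. Optimizing over nonnegative $\lambda_x$ gives the sum of $\kl(\pi_x\|\pi)$ over those $x$ with $\pi_x\ge\pi$. Nonpositive $\lambda_x$ give the remaining terms. Thus $2\Delta\ge\sum_x\kl(\pi_x\|\pi)$.

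Next,
\[
\kl(u\|\pi)=\int_\pi^u\ln\frac{v(1-\pi)}{\pi(1-v)}\,dv .
\]
For $v>\pi$, the integrand is at least $\ln(v/\pi)\ge(v-\pi)\ln(1/\pi)$, by concavity of the logarithm on $[\pi,1]$. For $v<\pi$, its negative is at least $\ln(\pi/v)\ge(\pi-v)/\pi\ge(\pi-v)\ln(1/\pi)$. Therefore $\kl(u\|\pi)\ge\frac12(u-\pi)^2\ln(1/\pi)$. Average over $F$, using $\E\Delta=I(X;F)$.
\end{proof}

\section{Learning Without Brute-Force Search}

\begin{theorem}
\label{thm:deferred}
There are two learners which make identical predictions, interpolate every dataset labeled by a member of $\cP$, and have error $O(s/n)$ under every input distribution. The first takes time $n2^{O(s)}$ and has length $O(s)$. The second takes time $\poly(n,s)$ and has length $O(s+n\log N)$.
\end{theorem}

\begin{proof}
Let $p$ be the first string for which $f_p$ fits the data. By a union bound, the error of $f_p$ exceeds $u$ with probability at most $|\cH|e^{-nu}$. Integrating over $u$ bounds its expected error by $(1+\ln|\cH|)/n=O(s/n)$.

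The first learner finds $p$ and applies Proposition~\ref{prop:encode}(i) to the interpreter. The second applies it to the machine which takes $L$, $B$ and the dataset as advice, finds $p$, and outputs $f_p(x)$. This machine uses space $O(s+n\log N)$.
\end{proof}

Given more than $s/\e$ examples, a learner can save some symbols by keeping those that are cheap to write down. We use a standard hitting construction \cite{Gol11}.

\begin{lemma}
\label{lem:hitter}
Let $2/N\le\eta\le1$ and $r\ge\log N$. There is a random list $\omega_1,\dots,\omega_q$ of $q=O(r/\eta)$ points, each uniform on $[N]$, which misses any fixed set of at least $\eta N$ points with probability at most $2^{-r}$. It is generated from a seed of $O(r)$ bits, in time $\poly(r/\eta)$ and space $O(r)$.
\end{lemma}

\begin{proof}
Identify $[N]$ with a field, and fix $\lceil2/\eta\rceil$ of its elements $\tau$. For uniform $(a,b)\in[N]^2$, the points $a+b\tau$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss the set for at most half of the pairs $(a,b)$.

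Now list these points for each vertex of a stationary random walk on the Gabber--Galil expander on $[N]^2$ \cite{GG81}. This graph has constant degree, and its edges are given by additions modulo $N$. A walk of $j$ steps stays within a fixed half of the vertices with probability $2^{-\Omega(j)}$ \cite[Chapter 4]{Vad12}. So $j=O(r)$ steps suffice.
\end{proof}

\begin{theorem}
\label{thm:thinning}
There is a constant $C$ such that, for $\e\le1$ and $Cs/\e\le n\le N/2$, some learner running in time $\poly(N)$ has error $\e$ and length $O((s/\e)\log(N/n))$.
\end{theorem}

\begin{proof}
Draw the list of Lemma~\ref{lem:hitter} independently of the data, with $\eta=\e n/(8N)$ and $r=\lceil s+\log|\cH|\rceil+1$. Keep the indices $i$ with $\omega_i\in S$. The advice consists of the parameters, the seed, the gaps between consecutive kept indices, and the labels of the kept points. The machine outputs $f_p(x)$ for the first $p$ that fits the kept points. The learner prints the network given by Proposition~\ref{prop:encode}(i).

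Suppose $f\in\cH$ differs from $P$ on a set $E$ of more than $\e N/2$ points. Until $\e n/8$ distinct points of $E$ have been drawn, each example is a new point of $E$ with probability at least $\e/4$. By Chernoff's bound, $|E\cap S|\ge\e n/8=\eta N$ except with probability $e^{-\e n/32}$. In that case the list hits $E\cap S$, except with probability $2^{-r}$. So the chance that any such $f$ fits the kept points is at most
\[
|\cH|\big(e^{-\e n/32}+2^{-r}\big)\le2^{-s}\le 1/N\le\e/2
\]
for large $C$. The learner therefore has error $\e$.

If $K$ indices are kept, the gaps and labels take $O(K\ln(eq/K))$ bits in a self-delimiting binary code. The function $K\ln(eq/K)$ is concave and increasing on $[0,q]$, and $\E K\le qn/N=O(s/\e)$. Hence the advice has expected length $O((s/\e)\ln(eN/n))$. The machine needs only $O(s)$ further space.
\end{proof}

\section{Fast Learners Memorize Data from Short Programs}

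We now prove the main theorem. With Theorem~\ref{thm:thinning}, it gives Theorem~\ref{thm:main-simple}, since $\poly(N)\le 2^{cs}$ when $L_0$ is large.

\begin{theorem}
\label{thm:main}
Let $n\le N/2$ and $s/N\le\e\le1/8$.
\begin{enumerate}
\item[(a)] Under Hypothesis~\ref{hyp:A}, there are constants $c>0$ and $L_0$ with the following property. For every learner of size at most $2^{cs}$ with error $\e$, some $P\in\cP$ satisfies
\[
\Mem(P)\ge\frac{cs}{\e}\qquad\text{and}\qquad\E\,\ell(F)\ge\frac{cs}{12\e}\ln\frac Nn .
\]
\item[(b)] Under Hypothesis~\ref{hyp:B}, the same holds for learners of size at most $2^{s^c}$, provided $s\ge(\log N)^{1/c}$. It holds even if $\cP$ is restricted to those members that have Boolean circuits of size $s^{1/c}$.
\end{enumerate}
\end{theorem}

Fix a learner of size $T$. For any table $y\in\{0,1\}^N$, not necessarily in $\cP$, run the learner on random inputs labeled by $y$. Let $F$ be the expansion of the printed sequence, or a special value if the sequence is malformed. For $y\in\cP$, this is just the network. Let $Q_y$ be the law of $F$, and let $Q_y^x$ be its law conditional on $x\notin S$. Note that $Q^x_y$ does not depend on $y_x$.

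For laws $Q,Q'$, the Jensen--Shannon divergence is
\[
\JS(Q,Q')=H\big(\tfrac{Q+Q'}2\big)-\tfrac12H(Q)-\tfrac12H(Q').
\]
It is the information that one sample carries about a fair bit selecting between the two laws. By Lemma~\ref{lem:js},
\begin{equation}
\label{eq:js}
\tfrac14\big\|\sqrt Q-\sqrt{Q'}\big\|_2^2\le\JS(Q,Q')\le\big\|\sqrt Q-\sqrt{Q'}\big\|_2^2 .
\end{equation}

\subsection{Hiding bits in a small region}

Let $d\le D\le N$ be powers of two. Split $[N]$ into $D$ equal intervals $V_{\beta,j}$, indexed by $\beta\in[D/d]$ and $j\in[d]$. For $k\in\{0,1\}^d$, let $y^{\beta,k}$ be the table obtained from $y$ by flipping all labels in $V_{\beta,j}$, for each $j$ with $k_j=1$. Define
\[
\cK(y)=I(k;F\mid\beta),\qquad \cJ(y)=\sum_{x\in[N]}\JS(Q_y,Q_y^x).
\]
In the definition of $\cK$, the variables $\beta$ and $k$ are independent and uniform, and $F\sim Q_{y^{\beta,k}}$. The first lemma says that accuracy makes $\cK$ large. The second says that a large value of $\cJ$ forces memorization.

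\begin{lemma}
\label{lem:accuracy}
If $D\le d/(8\e)$ and the learner has expected error at most $\e$ on every $y^{\beta,k}$, then $\cK(y)\ge d/8$.
\end{lemma}

\begin{proof}
Let $\hat k_j$ be a bit $b$ maximizing the number of $x\in V_{\beta,j}$ with $F(x)=y_x\oplus b$. If $\hat k_j\ne k_j$, then $F$ is wrong on at least half of $V_{\beta,j}$, which contributes at least $1/(2D)$ to its error. Hence $\sum_j\Prob(\hat k_j\ne k_j)\le2D\e\le d/4$. By Fano's inequality and the concavity of $h$, we get $H(k\mid F,\beta)\le d\,h(1/4)$. Finally, $\ln2-h(1/4)>0.13$.
\end{proof}

\begin{lemma}
\label{lem:JM}
If $y\in\cP$ and $n\le N/2$, then $\cJ(y)\le4\Mem(y)$.
\end{lemma}

\begin{proof}
By Bayes' rule, $Q^x_y$ has density $u=(1-\pi_x)/(1-\pi)$ with respect to $Q_y$. By \eqref{eq:js},
\[
\JS(Q_y,Q_y^x)\le\E(1-\sqrt u)^2\le\E(1-u)^2=\frac{\Var(\pi_x)}{(1-\pi)^2}\le4\Var(\pi_x).\qedhere
\]
\end{proof}

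The next lemma is the central step. It links the two quantities when the labels are truly random, and it holds for learners of any size.

\begin{lemma}
\label{lem:fourier}
If $Y$ is uniform on $\{0,1\}^N$, then $\E\,\cK(Y)\le\dfrac{16d}{D}\,\E\,\cJ(Y)$.
\end{lemma}

\begin{proof}
Fix $y$, and write $k_{-j}$ for the bits of $k$ other than $k_j$. These bits are independent, so the chain rule gives
\[
\cK(y)\le\sum_{j}I(k_j;F\mid\beta,k_{-j})=\sum_j\E_{\beta,k}\,\JS\big(Q_{y^{\beta,k}},\,Q_{y^{\beta,k}\oplus\one_{V_{\beta,j}}}\big).
\]
Put $v(y)=\sqrt{Q_y}$, a vector in a fixed Euclidean space. The table $Y^{\beta,k}$ is uniform for each $\beta$ and $k$, and each $\beta$ has probability $d/D$. By \eqref{eq:js},
\begin{equation}
\label{eq:blocks}
\E\,\cK(Y)\le\frac dD\sum_{\beta,j}\E\big\|v(Y)-v(Y\oplus\one_{V_{\beta,j}})\big\|^2 .
\end{equation}
Expand $v(y)=\sum_{A\subseteq[N]}\hat v(A)(-1)^{\sum_{x\in A}y_x}$. For any $V\subseteq[N]$, Parseval's identity gives
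\begin{equation}
\label{eq:parseval}
\E\|v(Y)-v(Y\oplus\one_V)\|^2=4\sum_{A:\,|A\cap V|\text{ odd}}\|\hat v(A)\|^2\le4\sum_{x\in V}\sum_{A\ni x}\|\hat v(A)\|^2 .
\end{equation}
The inner sum is the squared $L^2$ distance from $v$ to the subspace of functions that do not depend on $y_x$. The function $y\mapsto\sqrt{Q_y^x}$ lies in this subspace. Using \eqref{eq:js} again,
\[
\sum_{A\ni x}\|\hat v(A)\|^2\le\E\big\|\sqrt{Q_Y}-\sqrt{Q_Y^x}\big\|^2\le4\,\E\,\JS(Q_Y,Q^x_Y).
\]
Substitute this into \eqref{eq:parseval} and then \eqref{eq:blocks}, and use that the intervals partition $[N]$.
\end{proof}

\subsection{From random labels to short programs}

Let $Z\ge N$. Call $\Phi:\{0,1\}^N\to\mathbb R$ an \emph{entropy statistic of size $Z$} if $\Phi(y)=\sum_{i=1}^Za_iH_i(y)$, where $|a_i|\le Z$ and $H_i(y)$ is the output entropy of a sampler of size at most $Z$ in which $N$ designated wires are fixed to $y$.

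Both $\cK$ and $\cJ$ are entropy statistics of size $(NT)^{O(1)}$. Indeed, a sampler can draw the inputs from $[N]$ or from $[N]\setminus\{x\}$, look up their labels, and run the learner. By Lemma~\ref{lem:canonical}, it can then convert the printed sequence into an injective encoding of $F$. Each $\JS$ term is a combination of three such entropies, and
\[
\cK=H(F,\beta)+H(k,\beta)-H(\beta)-H(F,k,\beta).
\]

\begin{lemma}
\label{lem:transfer}
Under either hypothesis there is a machine $U$ with the following property. For every entropy statistic $\Phi$ of size $Z$, there is a table $y$ with $\Phi(y)\le\E\,\Phi(Y)+1$, where $Y$ is uniform, such that:
\begin{itemize}
\item under Hypothesis~\ref{hyp:A}, $y$ has $U$-space $O(\log Z)$;
\item under Hypothesis~\ref{hyp:B}, $U$ computes $x\mapsto y_x$ with time and advice $(\log Z)^{O(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Under Hypothesis~\ref{hyp:A}, use the entropy oracle of Lemma~\ref{lem:oracle}, which has polynomial-size circuits with SAT gates. Under Hypothesis~\ref{hyp:B}, use the oracle it provides. Querying the oracle on $j$ independent copies of a sampler gives its entropy to within $1/j$. So an oracle circuit of size $Z^{O(1)}$ computes from $y$ a number $\tilde\Phi(y)$ within $1/4$ of $\Phi(y)$. Also $|\Phi|\le Z^3$.

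Let $t=Z^{C}$ for a large constant $C$. Under Hypothesis~\ref{hyp:A}, let $Y'$ be the first $N$ output bits of the generator in Theorem~\ref{thm:prg}. Under Hypothesis~\ref{hyp:B}, let $Y'$ be the first $N$ values of $G(\kappa,\cdot)$, with a suitable key length $(\log t)^{O(1)}$. In both cases, for every threshold $u$,
\[
\big|\Prob(\tilde\Phi(Y')>u)-\Prob(\tilde\Phi(Y)>u)\big|\le1/t .
\]
Integrating over $|u|\le Z^3+1$ gives $|\E\tilde\Phi(Y')-\E\tilde\Phi(Y)|\le1/2$. Hence $\E\,\Phi(Y')\le\E\,\Phi(Y)+1$. Take a seed or key for which $\Phi(Y')$ is at most its mean, and give it to $U$ as advice, along with $t$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_1\in(0,1)$ be a small constant. Let $d$ be the largest power of two at most $c_1s$, and let $D$ be the largest power of two at most $d/(8\e)$. For large $L_0$, the assumptions on $\e$ give
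\[
16\le d\le D\le N,\qquad D\ge \frac{c_1s}{32\e}.
\]
The function $\Phi=\cK-(16d/D)\cJ$ is an entropy statistic of size $Z=(NT)^{O(1)}$. By Lemma~\ref{lem:fourier}, $\E\,\Phi(Y)\le0$. Lemma~\ref{lem:transfer} therefore gives a table $y$ with $\Phi(y)\le1$.

We check that every $y^{\beta,k}$ lies in $\cP$. A fixed machine $U'$ computes it by running $U$ and then flipping the answer if $x\in V_{\beta,j}$ for some $j$ with $k_j=1$. This takes $O(d+\log N)$ additional advice and space.

In case (a), $\log Z=O(s/L_0+cs)$, so the $U'$-space is $O((1/L_0+c+c_1)s)$. Proposition~\ref{prop:encode}(ii) applies once $c$, $c_1$ and $1/L_0$ are small enough. In case (b), $\log Z=O(s^c)$, so $U$ needs time and advice $O(\sqrt s)$ when $c$ is small. Proposition~\ref{prop:encode}(ii) applies again. Moreover, $U'$ then runs in time $\poly(s)$, so each $y^{\beta,k}$ has a circuit of size $s^{1/c}$ for small $c$.

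The learner thus has expected error at most $\e$ on every $y^{\beta,k}$. In particular, $y=y^{\beta,0}$ lies in $\cP$. By Lemma~\ref{lem:JM}, the bound $\Phi(y)\le1$, and Lemma~\ref{lem:accuracy},
\[
\Mem(y)\ge\frac{\cJ(y)}4\ge\frac{D}{64d}\big(\cK(y)-1\big)\ge\frac{D}{64d}\cdot\frac d{16}\ge\frac{c_1s}{2^{15}\e}.
\]
Take $P=y$ and $c\le2^{-15}c_1$. The bound on $\E\,\ell(F)$ follows from Proposition~\ref{prop:mem}.
\end{proof}

\begin{corollary}
\label{cor:verbatim}
Assume the hypothesis and size bound of either part of Theorem~\ref{thm:main}. Suppose the learner has error $Cs/n$, where $C\ge1$ and $8Cs\le n\le N/2$. Then for some $P\in\cP$,
\[
\E|S\cap S'|\ge N\pi^2+\frac cC\,n\qquad\text{and}\qquad\E\,\ell(F)\ge\frac{c}{12C}\,n\ln\frac Nn .
\]
\end{corollary}

\begin{proof}
Take $\e=Cs/n$ in Theorem~\ref{thm:main} and use \eqref{eq:recover}.
\end{proof}

\begin{remark}[An unconditional version]
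No hypothesis is needed if programs may use unlimited time and space, as in \cite{MS23}. Replace $\cP$ by the tables of Kolmogorov complexity at most $s$. Consider any algorithm which, given $N$, $s$ and the examples, halts for every outcome of its coins and prints a program $F$.

Then $\Phi$ is computable to any precision. By Lemma~\ref{lem:fourier}, a search over all tables finds $y$ with $\Phi(y)\le1$. This table is determined by the algorithm and by $N,s,n,d,D$, so every $y^{\beta,k}$ has complexity $d+O(\log N)$. The last step of the proof above now gives $\Mem(y)=\Omega(s/\e)$, in the same range of $n$ and $\e$, whenever the algorithm has error $\e$ and $s\ge C\log N$. Here $C$ depends on the algorithm.
\end{remark}

\section{Examples}

\begin{example}[Polynomially bounded programs]
Fix $L\ge L_0$ and $b\ge2$, and let $B=N^b$ with $N$ large. This is the regime of the primality example in \cite{CS24}, and $s=\Theta(\log N)$. Let $\e=N^{-\nu}$ and $n=N^{\nu'}$, where $0<\nu<\nu'<1$. The MDL network has error at most $\e$ and description length $O(\log N)$.

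Under Hypothesis~\ref{hyp:A}, every learner of size $N^{cLb}$ with error $\e$ has length $\Omega(N^{\nu}\log^2N)$, which is exponentially larger. The second learner of Theorem~\ref{thm:deferred}, run on the first $O(s/\e)$ examples, matches this bound. Increasing $b$ covers any given polynomial time budget.
\end{example}

\begin{example}[Chosen inputs]
\label{ex:chosen}
Suppose that the learner may choose which inputs are labeled, and that $\e\ge4/N$. Then it can achieve error $\e$ and length $O(s)$, with $O(s/\e)$ labels and time $\poly(s/\e)$.

It requests the labels of the list in Lemma~\ref{lem:hitter}, with $\eta=\e/2$ and $r=\lceil s+\log|\cH|\rceil+1$. It chooses a uniform element $\alpha$ of a binary field with between $2^rq$ and $2^{r+1}q$ elements, and computes $z=\sum_{i}P(\omega_i)\alpha^i$. The advice consists of the parameters, the seed, $\alpha$ and $z$. The machine outputs $f_p(x)$ for the first $p$ with $\sum_if_p(\omega_i)\alpha^i=z$. It accumulates this sum one term at a time, so its advice and space are $O(s)$. Proposition~\ref{prop:encode}(i) gives the network.

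If $f_p$ has error more than $\e/2$, it agrees with $P$ on the list with probability at most $2^{-r}$. If it does not agree, the two sums differ by a nonzero polynomial in $\alpha$ of degree at most $q$, which vanishes with probability at most $2^{-r}$. So the machine selects such an $f_p$ with probability at most $2^{1-r}|\cH|\le2^{-s}\le\e/2$.

The lower bound therefore comes from the cost of naming random inputs. The labels alone can be compressed quickly, even when they are pseudorandom.
\end{example}

\section{Extension to Interpolation}
\label{sec:interp}

We finally drop the requirement of generalization and ask only for a short network that fits the data. Arbitrary labels can be fitted quickly with $O(1)$ symbols per example. The construction uses the small-bias generator of \cite{AGHP92}; generators are used for the same purpose in \cite{HHV24}.

\begin{proposition}
Given $n$ examples with any binary labels that agree on repeated inputs, an algorithm running in time $\poly(n,\log N)$ prints a network of description length $O(n+\log N)$ which interpolates with probability at least $1-1/N$.
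\end{proposition}

\begin{proof}
Discard repeated inputs, and choose $\alpha$ uniformly from the field with $2^nN^2$ elements. Each nonempty subset sum of the powers $\alpha^{x_i}$ is a nonzero polynomial in $\alpha$ of degree at most $N$. So these powers are linearly independent over $\mathbb F_2$, except with probability $1/N$. Gaussian elimination then finds an $\mathbb F_2$-linear functional $\phi$ such that $\phi(\alpha^{x_i})$ is the $i$th label. Apply Proposition~\ref{prop:encode}(i) to the map $x\mapsto\phi(\alpha^x)$, which needs advice and space $O(n+\log N)$.
\end{proof}

For a fast learner, noiseless data from a short program is just as expensive.

\begin{theorem}
Assume the hypothesis and size bound of either part of Theorem~\ref{thm:main}. Suppose that, on every list of $n$ examples labeled by a member of $\cP$, the learner interpolates with probability at least $1-\delta$, where $\delta\le1/2$. Then for some $P\in\cP$ and uniformly random inputs,
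\[
I(X;F)\ge n\Big(\ln2-h(\delta)-\frac nN\Big)-1 .
\]
In particular, if $\delta\le1/4$ and $n\le N/200$, then $\E\,\ell(F)\ge n/24-1$.
\end{theorem}

For $\delta=0$ and $n\le\sqrt N$, the network thus carries at least $n-3$ bits about the inputs, although an interpolator with $O(s)$ symbols exists. The proof uses the device of adding one exception to a hypothesis, as in \cite{BP92}.

\begin{proof}
Let $y^{(x)}$ be $y$ with the label of $x$ flipped. Let $Q_y^{i,x}$ be the law of $F$ under the labels $y$, conditional on $X_i=x$. Let $\cI(y)=I(X;F)$ under the labels $y$, and put
\[
\cT(y)=\frac1N\sum_{i=1}^n\sum_{x\in[N]}\JS\big(Q_y^{i,x},Q_{y^{(x)}}^{i,x}\big).
\]
Both are entropy statistics of size $(NT)^{O(1)}$. Since the inputs are independent,
\[
\cI(y)\ge\sum_iI(X_i;F)=\frac1N\sum_{i,x}\KL\big(Q_y^{i,x}\,\|\,Q_y\big).
\]

Fix $i$ and $x$, and write $y'=y^{(x)}$. The learner sees the label of $x$ with probability at most $n/N$, so $Q_y$ and $Q_{y'}$ are within $n/N$ in total variation. Let $W$ be the probability law proportional to $\max(Q_y,Q_{y'})$. Then $Q_y$ and $Q_{y'}$ are both at most $(1+n/N)W$. Therefore
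\begin{align*}
\tfrac12\KL(Q^{i,x}_y\|Q_y)+\tfrac12\KL(Q^{i,x}_{y'}\|Q_{y'})
&\ge\tfrac12\KL(Q^{i,x}_y\|W)+\tfrac12\KL(Q^{i,x}_{y'}\|W)-\frac nN\\
&\ge\JS(Q_y^{i,x},Q^{i,x}_{y'})-\frac nN .
\end{align*}
The last step holds because the average of the two laws minimizes the middle expression over $W$. The map $y\mapsto y^{(x)}$ preserves the uniform measure, so $\E\,\cI(Y)\ge\E\,\cT(Y)-n^2/N$.

Lemma~\ref{lem:transfer}, applied to $\cT-\cI$, gives a table $y$ with $\cI(y)\ge\cT(y)-n^2/N-1$. As in the proof of Theorem~\ref{thm:main}, $y$ and all the tables $y^{(x)}$ lie in $\cP$, since one exception costs $O(\log N)$ advice. Given $X_i=x$, the value $F(x)$ therefore identifies which of $y$ and $y^{(x)}$ was used, with error probability at most $\delta$. Fano's inequality gives $\cT(y)\ge n(\ln2-h(\delta))$. Take $P=y$. The last claim follows from \eqref{eq:kraft} and $\ln2-h(1/4)-1/200>1/8$.
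\end{proof}

\section{Discussion}

The guarantee of \cite{CS24} explains generalization through short descriptions. Our results show that, uniformly over their programs, this explanation is available only to learners that take time exponential in $s$. A faster learner can generalize equally well, but its description length is then $\Omega(n\log(N/n))$. At that length, with $n\ll N$, a counting argument gives no bound on the error. Little of this depends on the particular encoding. The lower bounds apply to any way of describing hypotheses over a fixed finite alphabet, if length means the number of symbols printed.

\paragraph{Limitations}
The lower bounds for networks are conditional. If $\mathsf P=\mathsf{PSPACE}$, the search in Theorem~\ref{thm:deferred} takes polynomial time and their conclusions fail. We do not know whether ordinary one-way functions suffice in place of Hypothesis~\ref{hyp:B}. The bounds concern the worst program for a given learner, and say nothing about a particular target such as primality. The observer in Corollary~\ref{cor:verbatim} knows the target and is not claimed to be efficient. Finally, the networks in our upper bounds are exponentially deep. They show that the lower bounds are tight, but they are not a practical method. It would be interesting to find the optimal length when the labels are noisy.

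\begin{thebibliography}{AGHP92}
\small

\bibitem[AASY16]{AASY16} B.~Applebaum, S.~Artemenko, R.~Shaltiel, and G.~Yang. Incompressible functions, relative-error extractors, and the power of nondeterministic reductions. \emph{Computational Complexity}, 25, 2016.

\bibitem[AGHP92]{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3, 1992.

\bibitem[BBF+21]{BBF21} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In \emph{STOC}, 2021.

\bibitem[BDV17]{BDV17} N.~Bitansky, A.~Degwekar, and V.~Vaikuntanathan. Structure vs.\ hardness through the obfuscation lens. In \emph{CRYPTO}, 2017.

\bibitem[BFL02]{BFL02} H.~Buhrman, L.~Fortnow, and S.~Laplante. Resource-bounded Kolmogorov complexity revisited. \emph{SIAM J. Comput.}, 31, 2002.

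\bibitem[BJKS04]{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68, 2004.

\bibitem[BP92]{BP92} R.~Board and L.~Pitt. On the necessity of Occam algorithms. \emph{Theoret. Comput. Sci.}, 100, 1992.

\bibitem[BZ23]{BZ23} B.~Bauwens and M.~Zimand. Universal almost optimal compression and Slepian--Wolf coding in probabilistic polynomial time. \emph{J. ACM}, 70, 2023.

\bibitem[CS24]{CS24} S.~Chatterjee and T.~Sudijono. Neural networks generalize on low complexity data. arXiv:2409.12446, 2024.

\bibitem[DI06]{DI06} B.~Dubrov and Y.~Ishai. On the randomness complexity of efficient sampling. In \emph{STOC}, 2006.

\bibitem[DR98]{DR98} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms}, 13, 1998.

\bibitem[Dru15]{Dru15} A.~Drucker. New limits to classical and quantum instance compression. \emph{SIAM J. Comput.}, 44, 2015.

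\bibitem[FKL25]{FKL25} V.~Feldman, G.~Kornowski, and X.~Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.

\bibitem[FMR68]{FMR68} P.~Fischer, A.~Meyer, and A.~Rosenberg. Counter machines and counter languages. \emph{Math. Systems Theory}, 2, 1968.

\bibitem[FS11]{FS11} L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and succinct PCPs for NP. \emph{J. Comput. Syst. Sci.}, 77, 2011.

\bibitem[GG81]{GG81} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. Syst. Sci.}, 22, 1981.

\bibitem[GJM+22]{GJM22} S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and M.~Wang. Overparameterization from computational constraints. arXiv:2208.12926, 2022.

\bibitem[Gol11]{Gol11} O.~Goldreich. A sample of samplers: a computational perspective on sampling. In \emph{Studies in Complexity and Cryptography}. Springer, 2011.

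\bibitem[GV99]{GV99} O.~Goldreich and S.~Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. In \emph{CCC}, 1999.

\bibitem[HHV+24]{HHV24} I.~Harel, W.~Hoza, G.~Vardi, I.~Evron, N.~Srebro, and D.~Soudry. Provable tempered overfitting of minimal nets and typical nets. In \emph{NeurIPS}, 2024.

\bibitem[Hir22]{Hir22} S.~Hirahara. NP-hardness of learning programs and partial MCSP. In \emph{FOCS}, 2022.

\bibitem[HN10]{HN10} D.~Harnik and M.~Naor. On the compressibility of NP instances and cryptographic applications. \emph{SIAM J. Comput.}, 39, 2010.

\bibitem[IW97]{IW97} R.~Impagliazzo and A.~Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. In \emph{STOC}, 1997.

\bibitem[KV94]{KV94} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 41, 1994.

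\bibitem[KvM02]{KvM02} A.~Klivans and D.~van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. \emph{SIAM J. Comput.}, 31, 2002.

\bibitem[Min67]{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[MS23]{MS23} N.~S. Manoj and N.~Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

\bibitem[Mus26]{Mus26} T.~Musat. Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878, 2026.

\bibitem[PRZ23]{PRZ23} E.~Pyne, R.~Raz, and W.~Zhan. Certified hardness vs.\ randomness for log-space. arXiv:2303.16413, 2023.

\bibitem[SCET25]{SCET25} P.~Shaw, J.~Cohan, J.~Eisenstein, and K.~Toutanova. Bridging Kolmogorov complexity and deep learning: asymptotically optimal description length objectives for transformers. arXiv:2509.22445, 2025.

\bibitem[Sch90]{Sch90} R.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.

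\bibitem[Sho90]{Sho90} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.}, 54, 1990.

\bibitem[SS92]{SS92} H.~Siegelmann and E.~Sontag. On the computational power of neural nets. In \emph{COLT}, 1992.

\bibitem[Sto83]{Sto83} L.~Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.

\bibitem[Vad12]{Vad12} S.~Vadhan. Pseudorandomness. \emph{Found. Trends Theor. Comput. Sci.}, 7, 2012.

\end{thebibliography}

\appendix

\section{Miscellaneous Results}

The following three facts are standard. We include proofs for completeness.

\begin{lemma}
\label{lem:js}
The inequalities \eqref{eq:js} hold for all laws $Q,Q'$ on a finite set.
\end{lemma}

\begin{proof}
Put $u=(Q-Q')/(Q+Q')$ pointwise. Then $\JS(Q,Q')=\frac12\sum(Q+Q')\varphi(u)$, where
\[
\varphi(u)=\ln2-h\Big(\frac{1+u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\in\Big[\frac{u^2}2,\,u^2\Big].
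\]
Also, $(Q+Q')u^2$ equals $(\sqrt Q-\sqrt{Q'})^2$ times $(\sqrt Q+\sqrt{Q'})^2/(Q+Q')$. The last factor lies in $[1,2]$.
\end{proof}

\begin{lemma}
\label{lem:canonical}
For each $T$, there is a circuit of size $T^{O(1)}$ that gives two well-formed symbol sequences of length at most $T$ the same output if and only if they have the same expansion. It gives all malformed sequences one further output.
\end{lemma}

\begin{proof}
Well-formedness can be checked in polynomial time. By induction on its structure, a well-formed sequence of length at most $T$ expands to at most $2^T$ symbols. Read the expansion as an integer in base $11$ with nonzero digits.

There are at most $11^{2T}$ nonzero differences between these integers, each with at most $2^{T+2}$ prime factors. So some prime $p$ with $O(T)$ bits divides none of them. The circuit outputs the integer modulo $p$. Appending a string to a base-$11$ number is an affine map modulo $p$. Concatenation composes these maps, and repetition takes a power, which is computed by repeated squaring.
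\end{proof}

\begin{lemma}
\label{lem:oracle}
Some entropy oracle is computed by polynomial-size circuits with SAT gates.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a sampler encoded in $m$ bits, with input set $R$. Its output entropy is the mean of $\ln(|R|/|\Gamma^{-1}(\Gamma(\rho))|)$ over uniform $\rho\in R$. This variable lies in $[0,m]$. By approximate counting \cite{Sto83}, a randomized polynomial-time algorithm with a SAT oracle computes it to within $1/8$, with exponentially small failure probability.

Averaging over $\poly(m)$ draws gives the entropy to within $1/2$, except with probability less than $2^{-m}$. Some fixed choice of the random bits therefore works for all samplers encoded in $m$ bits. Round the result to the nearest integer.
\end{proof}

\end{document}
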